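# The Worst-Case Variance of Temporal-Difference Estimators in Markov Environments

Claude

*Autonomous unpublished manuscript*

The controller of Witten (1977) evaluates states by the rule now called tabular TD(0), with a constant gain $\beta$. Witten bounded the stationary variance of an estimate by $\beta/(4(2-\beta))$ and argued that different estimates are nearly uncorrelated. This paper examines both claims for a fixed policy, a finite irreducible chain, and rewards in $[0,1]$. The bound is false for every discount factor in $(0,1)$ and every $\beta<1/3$. For $\beta\le 1/4$ it holds in all such environments once $3\beta^2$ is added, and the order of this correction cannot be reduced. In the same range, the worst-case variance of an average of estimates with weights $p$ has order $\beta\|p\|^2+\beta^2$. The constants do not depend on the number of states, the mixing time, or the discount factor. The supremum, over environments and discount factors, of the small-gain limit of variance divided by gain is found in closed form for every $p$.

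## Introduction

Statements about the fluctuations of a learning rule are of two kinds. Some describe one environment at a time, and contain constants which depend on it. Others hold in all environments at once, and only these can guide the design of a controller whose task is not known beforehand.

For constant-gain temporal-difference learning (Sutton, 1988), the first kind is well developed. Singh and Dayan (1998) compute exact error curves for off-line updating in absorbing chains. Srikant and Ying (2019) and Huo *et al.* (2022) treat updating along one trajectory, with constants that depend on mixing and on the conditioning of the mean dynamics. Peng (2026) obtains near-minimax rates for the largest error along a trajectory, and Pan and Schölkopf (2026) compare the variances of multistep estimators. I know of no result along a trajectory that gives the worst-case variance with its sharp constant, or the amount by which averaging over states must reduce it.

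The paper that introduced the rule makes two statements of the second kind (Witten, 1977, Section 5). The first is that each estimate $e_i$ satisfies

$$\sigma^2[e_i]\le \frac{\beta}{4(2-\beta)}. \tag{W}$$

Its derivation omits the covariance between an estimate and the target toward which it is moved. The second concerns an average $p\cdot e=\sum_j p_je_j$, through which the controller judges an action with transition probabilities $p$. Correlations are neglected there too, which would give a variance of at most $\|p\|^2\beta/(4(2-\beta))$, where $\|p\|^2=\sum p_j^2$.

Section 3 proves a bound which neglects nothing. It shows that (W) is right up to $O(\beta^2)$, uniformly over environments, and that correlations cost at most a factor of two plus $O(\beta^2)$. Section 4 finds their exact worst-case cost when the gain tends to zero in a fixed environment. Section 5 gives two constructions that limit any improvement. One shows that averaging arbitrarily many estimates can leave a variance of $\beta^2/4$. The other disproves (W).

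The method runs the trajectory backward, as in the duality theory of particle systems (Liggett, 1985); Peng (2026) also uses reversed time. Three other ingredients have known relatives. Equation (8) is akin to the transfer-current formula of Burton and Pemantle (1993). Inequality (10) adapts the total-variance argument of Azar *et al.* (2013). The extremal role of sums of exponential variables in Section 4 was suggested by Aldous and Shepp (1987) and O'Cinneide (1991).

## 1. The Environment

The policy is held fixed. It induces a Markov chain $X_t$ on finitely many states, with irreducible transition matrix $P$ and stationary distribution $d$. Each transition $i\to j$ produces a reward $g\in[0,1]$ whose law depends on $(i,j)$. Given the states, the rewards are independent. The transition causes the update

$$e_i\leftarrow(1-\beta)e_i+\beta\{(1-\gamma)g+\gamma e_j\},\qquad 0<\beta<1,\quad 0\le\gamma<1. \tag{1}$$

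Take the chain to be stationary on the whole time axis. Whenever every state has been updated, the largest difference between two runs of (1) has shrunk by a factor $1-\beta(1-\gamma)$ or better. Starting in the remote past therefore defines a unique stationary vector $e(t)$ with entries in $[0,1]$.

The symbol $\sigma^2$ denotes variance in this regime. The upper bounds below hold both unconditionally and conditionally on any value of $X_0$. Throughout, $p$ is a probability vector, padded with zeros where necessary, and $\kappa=\beta/(2-\beta)$.

Two devices will be used in the examples, where the reward is a deterministic function of the state entered.

An *$r$-corridor* is a private path of $L$ states, each with reward $r$, inserted into a transition. Working back from its last state shows that the target in (1), on entering the corridor, is within $\gamma^L$ of $r$. Consequently the estimates at the original states are within $\gamma^L$ of those in an *idealized* model, where that target is exactly $r$.

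A *waiting state* $y$ is entered only through corridors and has a self-loop. In the idealized model, the law of the other estimates given $X_0=y$ does not depend on the loop probability. As this probability tends to 1, so does $d_y$. Hence any variance calculated in the idealized model, given $X_0=y$, is a limit of unconditional variances in real environments with the same $\beta$ and $\gamma$.

## 2. The Estimators

Put $Y_s=X_{-s}$. This is a Markov chain, and $\mathrm E_y$ denotes expectation given $Y_0=y$. *Step $s$* goes from $j=Y_s$ to $i=Y_{s+1}$ and carries the reward $g_s$ of the forward transition $i\to j$. Inside sums over $s$, the letters $i,j$ always have this meaning, and $\sum'$ omits steps with $i=j$. Let $\mathcal F_s$ be the history of $Y$ and its rewards up to $Y_s$.

Define *weights* by $w_0=p$ and

$$w_{s+1}=w_s-\beta w_s(i)\delta_i+\beta\gamma w_s(i)\delta_j, \tag{2}$$

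where $\delta_i$ is a unit vector. Undoing the updates one at a time gives

$$p\cdot e(0)=\beta(1-\gamma)\sum_{u<s}w_u(Y_{u+1})g_u+w_s\cdot e(-s). \tag{3}$$

The weights are nonnegative, with total at most 1. By the contraction in Section 1, their expected total is at most $C\exp(-c\beta s)$, where $C,c>0$ depend only on $P$ and $\gamma$. Thus all series below converge absolutely.

Let $\rho_s$ be $w_s$ with its entry at $Y_s$ divided by $1-\beta$. By (2), a step changes only one entry of $\rho$:

$$\rho_{s+1}(j)=(1-\beta)\rho_s(j)+\beta\gamma\rho_s(i). \tag{4}$$

Write $r_s=\rho_s(Y_s)$ and $q=\|p\|/(1-\beta)$. When $i\ne j$ we have $r_{s+1}=w_s(i)$.

Consider $\mathcal E_s=\sum_k\rho_s(k)^2-\beta r_s^2$. It is nonnegative, it starts at no more than $\|p\|^2/(1-\beta)$, and it does not increase when $i=j$. When $i\neq j$, its increment is at most

$$\{(1-\beta)r_s+\beta r_{s+1}\}^2-(1-\beta)r_s^2-\beta r_{s+1}^2=-\beta(1-\beta)(r_{s+1}-r_s)^2.$$

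Also, (4) never increases the largest entry of $\rho$. On every trajectory, therefore,

$$\sum\nolimits'_s(r_{s+1}-r_s)^2\le q^2/\beta,\qquad r_s\le q. \tag{5}$$

This inequality will take the place of a mixing assumption.

Let $\tilde w_s$ follow (2) from $\tilde w_0(k)=w_0(k)\rho_0(k)$. Jensen's inequality in (4) shows inductively that $\rho_s(k)^2\le\tilde\rho_s(k)$. Hence

$$(1-\beta)r_s^2\le\tilde w_s(Y_s),\qquad \sum_k\tilde w_0(k)\le\frac{\|p\|^2}{1-\beta}. \tag{6}$$

We next describe the noise. Let $h(k,y)=\mathrm E_y[e_k(0)]$ and $U_k=h(k,k)$. If $s\ge1$ is the first time that $Y_s=k$, put

$$T_k=(1-\gamma)g_{s-1}+\gamma h(Y_{s-1},k)\in[0,1].$$

This is the conditional mean of the most recent target at $k$. Define

$$m(k,y)=\mathrm E_y[T_k],\qquad K_y(j,k)=\operatorname{Cov}_y(T_j,T_k),\qquad v_k=K_k(k,k).$$

The strong Markov property and (1) give

$$h(k,y)=(1-\beta)U_k+\beta m(k,y),\qquad m(k,k)=U_k. \tag{7}$$

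For $j\ne k$, the product $(T_j-m(j,k))(T_k-m(k,j))$ has mean zero. Indeed, when $Y$ first arrives in $\{j,k\}$, one factor is known and the other has conditional mean zero. Thus

$$K_y(j,k)=-\{m(j,y)-m(j,k)\}\{m(k,y)-m(k,j)\}\qquad(j\neq k). \tag{8}$$

In particular, $K_y(y,k)=0$ for $k\ne y$.

At step $s$ define the *innovations*

$$D_k=m(k,i)-m(k,j)\quad(k\ne i),\qquad D_i=(1-\gamma)g_s+\gamma h(j,i)-m(i,j).$$

Each $D_k$ is the change in the conditional mean of the next target at $k$, so it has mean zero given $\mathcal F_s$. By (2), (3), and (7), the martingale $M_s=\mathrm E[p\cdot e(0)\mid\mathcal F_s]$ satisfies

$$M_{s+1}-M_s=\beta\sum_k w_s(k)D_k. \tag{9}$$

For any nonnegative initial weights, which may depend on $Y_0$, we claim that

$$B:=\mathrm E\sum_s\sum_kw_s(k)D_k^2\le\frac1{4\beta}\,\mathrm E\sum_kw_0(k). \tag{10}$$

To see this, put $\phi(x)=x(1-x)$ and $A(k,y)=(1-\beta)\phi(U_k)+\beta\phi(m(k,y))$. Concavity gives $0\le A(k,y)\le\phi(h(k,y))\le1/4$, and also

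$$(1-\beta)A(i,i)+\beta\gamma A(j,i)\le(1-\beta)\phi(U_i)+\beta\phi(m(i,j)+D_i).$$

So the increment of $\sum_kw_s(k)A(k,Y_s)$ is at most

$$\beta\sum_kw_s(k)\{\phi(m(k,j)+D_k)-\phi(m(k,j))\}.$$

The conditional mean of this expression is $-\beta\sum_k w_s(k)\mathrm E[D_k^2\mid\mathcal F_s]$, and summing proves (10).

Finally, the law of total variance gives

$$\mathrm E[D_k^2\mid\mathcal F_s]=K_j(k,k)-\mathrm E[K_i(k,k)1_{i\ne k}\mid\mathcal F_s].$$

Substituting this in $B$ and summing by parts, using (2), we obtain

$$B=\mathrm E\Big[\sum_kw_0(k)K_{Y_0}(k,k)+\sum_{s\ge1}w_s(Y_s)v_{Y_s}+\beta\gamma\sum\nolimits'_s r_{s+1}K_i(j,j)\Big]. \tag{11}$$

All three terms are nonnegative.

## 3. A Uniform Bound

**Theorem 1.** *In every environment of Section 1, and for every probability vector $p$,*

$$\sigma^2[p\cdot e]\le\min\Big\{\frac{\beta\|p\|^2}{4},\ \frac{\beta}{4(2-\beta)}\Big\}+\frac{\beta^2}{4}+\frac{2\beta^2\|p\|}{1-\beta}.$$

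*In particular, if $\beta\le1/4$ then $\sigma^2[e_i]\le\beta/(4(2-\beta))+3\beta^2$.*

*Proof.* Let $K^\circ_y[w]=\sum_{k,l\ne y}w(k)w(l)K_y(k,l)$. The law of total variance and (8) give

$$\mathrm E[(w_s\cdot D)^2\mid\mathcal F_s]=w_s(j)^2v_j+K^\circ_j[w_s]-\mathrm E[K^\circ_i[w_s]\mid\mathcal F_s].$$

Sum this over $s$ and pair $K^\circ_i[w_{s+1}]$ with $K^\circ_i[w_s]$. Away from coordinate $i$, the two weight vectors differ by $\beta\gamma r_{s+1}\delta_j$ if $i\ne j$, and agree otherwise. Using (9), and adding the variance of $M_0$ from (7), we obtain the identity

$$\sigma^2[p\cdot e]=\beta^2\sigma^2[p\cdot T]+Q+\beta^2(R_1+R_2), \tag{12}$$

where

$$Q=\beta^2\,\mathrm E\sum_{s\ge1}w_s(Y_s)^2v_{Y_s},$$

$$R_1=2\beta\gamma\,\mathrm E\sum\nolimits'_s r_{s+1}\sum_{k\ne i,j}w_s(k)K_i(j,k),$$

$$R_2=\mathrm E\sum\nolimits'_s\{2\beta\gamma r_{s+1}w_s(j)+\beta^2\gamma^2r_{s+1}^2\}K_i(j,j).$$

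The first term of (12) is at most $\beta^2/4$, since $p\cdot T\in[0,1]$.

For $R_2$, use $r_{s+1}\le q$ and $\mathrm E[K_i(j,j)1_{i\ne j}\mid\mathcal F_s]\le v_j$. Comparison with (11) gives

$$0\le R_2\le2\beta qB\le q/2.$$

In $R_1$, Eq. (8) reads $K_i(j,k)=-\{m(j,i)-m(j,k)\}D_k$, and the factor in braces has modulus at most 1. Split $r_{s+1}$ into $r_{s+1}-r_s$ and $r_s$. Since the weights total at most 1,

$$\Big(\sum_kw_s(k)|D_k|\Big)^2\le\sum_kw_s(k)D_k^2.$$

By (5), (10), and the Cauchy–Schwarz inequality, the part containing $r_{s+1}-r_s$ has modulus at most

$$2\beta\,(q^2/\beta)^{1/2}(4\beta)^{-1/2}=q.$$

In the part containing $r_s$, we may restore the term $k=i$, for which the braces vanish. We may also restore the steps with $i=j$, for which $D_k=0$ whenever $k\ne j$. That part therefore equals

$$-2\beta\gamma\,\mathrm E\sum_sr_s\sum_{k\ne j}w_s(k)\{D_j+U_j-m(j,k)\}D_k.$$

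The coefficient $r_sw_s(k)\{U_j-m(j,k)\}$ is $\mathcal F_s$-measurable, so only the products $D_jD_k$ survive the expectation. Applying (10) to $\tilde w$ and using (6) gives $\mathrm E\sum_sr_s^2D_j^2\le q^2/(4\beta)$. A second use of Cauchy–Schwarz bounds this part by $q/2$. Altogether,

$$|R_1+R_2|\le2q. \tag{13}$$

It remains to bound $Q$ in two ways. First, (6) gives $w_s(Y_s)^2\le(1-\beta)\tilde w_s(Y_s)$. Then (10) and (11), applied to $\tilde w$, give $Q\le\beta\|p\|^2/4$.

For the second bound, place a token at a state drawn from $p$. Whenever $Y$ arrives at the token from a state $j$, release the token with probability $\beta$. A released token moves to $j$ with probability $\gamma$ and otherwise disappears. Given the trajectory, the token is at $k$ at time $s$ with probability $w_s(k)$. Take two such tokens, independent given the trajectory.

Fix a state $l$, and say that a token has a *meeting* when it and $Y$ are both at $l$. Let $\varepsilon>0$ be the probability that a meeting is the token's last. Suppose both tokens have a meeting at the same time. For this to be the second token's last, that token must be released when $Y$ next returns. The release has probability $\beta$, independently of the first token's fate. So the meeting is the last for both with probability at most $\beta\varepsilon$, and for at least one with probability at least $(2-\beta)\varepsilon$.

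By the Markov property, the expected number of joint meetings is at most $1/(2-\beta)$ times the expected number for one token. That is,

$$\mathrm E\sum_{s\ge1}1_{Y_s=l}\,w_s(l)^2\le\frac1{2-\beta}\,\mathrm E\sum_{s\ge1}1_{Y_s=l}\,w_s(l).$$

Multiply by $v_l$, sum over $l$, and use (10) and (11). This gives $Q\le\kappa/4$. ∎

## 4. Slow Estimation

Arrange the entries of $p$ as $p_0\ge p_1\ge\cdots$, and define

$$\Lambda(p)=\frac14\int_0^\infty\Big(\sum_kp_k\frac{t^k\exp(-t)}{k!}\Big)^2dt=\frac18\sum_{j,k}p_jp_k\binom{j+k}{j}2^{-j-k}.$$

**Theorem 2.** *For each fixed environment and discount factor, $\lim_{\beta\to0}\sigma^2[p\cdot e]/\beta$ exists. The supremum of this limit, over environments and discount factors, is $\Lambda(p)$.*

*Proof.* Let $\hat e$ be the vector of expected discounted rewards, so that $\hat e_i$ is the mean of $(1-\gamma)g+\gamma\hat e_j$ over transitions from $i$. Let $\hat v_i$ be the corresponding variance.

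Given $Y_0=i$, the target $T_i$ comes from the first transition of a complete excursion from $i$, which has the ordinary transition law. By (7), $|h(j,i)-U_j|\le\beta$, and hence $\max_i|U_i-\hat e_i|\le\beta\gamma/(1-\gamma)$. It follows that $v_i\to\hat v_i$.

A step of $Y$ from $j$ to $i$ has long-run frequency $d_iP_{ij}$. By the usual averaging principle (Benveniste *et al.*, 1990), $w_{\lfloor t/\beta\rfloor}$ converges in probability, uniformly on bounded intervals, to the solution of

$$w_j'=\gamma\sum_iw_id_iP_{ij}-d_jw_j,\qquad w(0)=p.$$

The exponential bound following (3) controls large $t$. Thus (12) and (13) give

$$\lim_{\beta\to0}\frac{\sigma^2[p\cdot e]}\beta=\int w^2\,d\mu, \tag{14}$$

where $\mu$ is the measure on pairs $(i,t)$ with density $d_i\hat v_i$.

To bound this integral, put $a_i=\phi(\hat e_i)\le1/4$. Concavity of $\phi$ gives

$$\hat v\le a-\gamma Pa. \tag{15}$$

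By irreducibility, either all the $a_i$ are positive or $a=\hat v=0$. We may assume the former.

For a set $S$ of states, let $\Gamma_S$ be a sum of independent exponential variables with means $a_i$, $i\in S$, and put $G_S(u)=\mathrm E\min(u,\Gamma_S)$. Conditioning on all but one summand shows that

$$G_S(u)-G_{S\setminus\{i\}}(u)=a_i\Pr[\Gamma_S\le u]\qquad(i\in S). \tag{16}$$

Take measurable functions $\chi_i(t)\in[0,1]$, and solve, from zero initial values,

$$y_i'=d_i\{\hat v_i\chi_i+\gamma(Py)_i-y_i\},\qquad u'=\sum_id_i\hat v_i\chi_i.$$

We claim that at all times

$$\sum_{i\in S}y_i\le G_S(u)\qquad\text{for every }S. \tag{17}$$

At a given time, let $S$ maximize the difference between the two sides, and put $\theta=\Pr[\Gamma_S\le u]$. Compare $S$ with the sets obtained by adding or removing one state. By (16), the vector $z=y-\theta a$ is nonnegative on $S$ and nonpositive elsewhere. Since $G_S'(u)=1-\theta$, the derivative of the difference is at most

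$$\sum_{i\in S}d_i\{\theta\hat v_i+\gamma(Py)_i-y_i\}\le\sum_{i\in S}d_i\{\gamma(Pz)_i-z_i\}\le0.$$

The first inequality is (15). The second uses the signs of $z$ and $dP=d$. The maximum difference is a Lipschitz function which starts at zero and has nonpositive derivative almost everywhere. This proves (17).

Now run these equations to a time $H$, with $\chi(H-t)$ in place of $\chi(t)$. Differentiating $w(H-t)\cdot y(t)$ gives

$$p\cdot y(H)=\int_{t\le H}\chi w\,d\mu,\qquad u(H)=\int_{t\le H}\chi\,d\mu.$$

Write $p=\sum_{N\ge1}(p_{N-1}-p_N)1_{S_N}$, where $S_N$ carries the $N$ largest entries. Apply (17) to each $S_N$, and increase every $a_i$ to $1/4$ in $G_{S_N}$. Letting $H\to\infty$ yields

$$\int\chi w\,d\mu\le\int_0^{\int\chi\,d\mu}f(u)\,du,\qquad f(u)=\sum_kp_k\frac{(4u)^k\exp(-4u)}{k!}.$$

For $c>0$, choose $\chi$ to be the indicator of $\{w>c\}$. Then $\int(w-c)_+\,d\mu\le\int(f-c)_+\,du$. Integration over $c$ gives $\int w^2d\mu\le\int f^2du=\Lambda(p)$.

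For the reverse inequality, let $p$ have $N$ nonzero entries. Take the path $N-1\to\cdots\to1\to0$, with weight $p_k$ at state $k$. From 0, return to $N-1$ through a 0-corridor or a 1-corridor, with equal probabilities. The path states have a common stationary probability $d_0$, and $\hat v_0=(1-\gamma^L)^2/4$. The weight at state 0 at time $t$ is at least

$$\sum_kp_k\gamma^k\frac{(d_0t)^k\exp(-d_0t)}{k!}.$$

So (14) is at least $(1-\gamma^L)^2\gamma^{2N}\Lambda(p)$. Let $L\to\infty$, and then $\gamma\to1$. ∎

For equal weights on $N$ states, the formula becomes

$$\Lambda(p)=\frac1{4N}\Big\{1-\binom{2N}{N}4^{-N}\Big\}.$$

Uncorrelated estimates would give $1/(8N)$. The ratio of the two is 1 for $N=1$, is $5/4$ for $N=2$, and tends to 2. Hence the coefficient $1/4$ of $\beta\|p\|^2$ in Theorem 1 cannot be lowered.

## 5. Effects of Correlation

The limit in Theorem 2 conceals a component of the noise which averaging does not remove.

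**Theorem 3.** *For every $\beta,\gamma\in(0,1)$ and every $p$, the supremum of $\sigma^2[p\cdot e]$ over environments is at least*

$$\|p\|^2\frac{\beta}{4(2-\beta)}+(1-\|p\|^2)\frac{\beta^2}4.$$

*Consequently, the worst-case variance of the mean of $N$ distinct estimates tends to $\beta^2/4$ as $N\to\infty$.*

*Proof.* Put the support of $p$ on a line of states $1,\dots,N$. From each state, move left through a 0-corridor or right through a 1-corridor, with equal probabilities. A move off either end leads to a waiting state $y$ with probability $\zeta$, and otherwise back to that end. On leaving $y$, go to 1 or $N$ with equal probabilities.

In the idealized model none of $e_1,\dots,e_N$ reads another estimate. So (12) applies with discount factor zero, and $R_1=R_2=0$. Also $v_k=1/4$ on the line, and

$$Q=\frac{\beta^2\|p\|^2}4\sum_{n\ge1}(1-\beta)^{2n}=\frac{\|p\|^2(\kappa-\beta^2)}4.$$

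Condition on $X_0=y$. As $\zeta\to0$, the preceding stay on the line visits every state with probability tending to 1. If such a stay ends on the left, the last move from *every* state was to the left, and all the $T_k$ equal 0. If it ends on the right, they all equal 1. The two ends are equally likely, so $\sigma^2[p\cdot T]\to1/4$.

Equation (12) gives the lower bound. Theorem 1 supplies the matching upper limit as $N\to\infty$. ∎

The same effect can be fed back into a single estimate. In the next construction, one estimate records how its state was last left. That record is passed to another estimate, whose own noise is correlated with it.

**Theorem 4.** *Let $0<\gamma<1$ and $0<\beta<1/3$. There is an environment, with one action and deterministic rewards, in which some state $x$ has*

$$\sigma^2[e_x]>\frac{\beta}{4(2-\beta)},$$

*both unconditionally and at visits to $x$. For $\beta\le1/4$, the excess can be made at least $c\gamma^2\beta^2$, where $c>0$ is an absolute constant.*

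*Proof.* There are three principal states $x,k,l$, of which $k$ and $l$ have reward 0. Choose $b,\eta\in(0,1/2)$, $t>0$, and $\zeta\in(0,1)$, and use these transitions.

| From | Probability | Route | To |
|---|---|---|---|
| $x$ | $1/2-b$ | 1-corridor | $x$ |
| $x$ | $b$ | 1-corridor | $k$ |
| $x$ | $\eta$ | direct | $k$ |
| $x$ | $1/2-\eta$ | 0-corridor | $l$ |
| $k$ | $1$ | direct | $l$ |
| $l$ | $1-\zeta$ | 0-corridor | $l$ |
| $l$ | $\zeta t/(1+t)$ | 0-corridor | $k$ |
| $l$ | $\zeta/(1+t)$ | 1-corridor | $x$ |

Let both corridors into $x$ end in a common waiting state, which leads to $x$. The estimate $e_x$ does not change between that state and $x$. It therefore suffices to work in the idealized model, at visits to $x$.

If the loops at $l$ are suppressed, the remaining route has a law independent of $\zeta$, and the lengths of the stays at $l$ are independent of the route. Let $J$ indicate that the latest stay ended toward $x$. After a stay with $n$ updates, $|e_l-\beta J|\le(1-\beta)^n$, and the mean of this error tends to zero with $\zeta$. Given the route, $e_k$ and $e_x$ depend linearly on these errors, with nonnegative coefficients totaling at most 1.

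Thus, as $\zeta\to0$, we have convergence in mean, and hence of variances, to

$$e_k=\beta\gamma f,\qquad e_x=u+\beta\gamma^2z.$$

Here $f\leftarrow(1-\beta)f+\beta J$ at each visit to $k$, and $J=1$ precisely when $k$ was entered from $x$. At each visit to $x$,

$$u\leftarrow(1-\beta)u+\beta(\tfrac12+\alpha),\qquad z\leftarrow(1-\beta)z+\beta If,$$

where $\alpha=1/2$ if a 1-corridor is taken, $\alpha=-1/2$ otherwise, and $I$ indicates the direct move.

The pair $(\alpha,I)$ is independent of the past, with $\mathrm E\alpha=0$ and $\mathrm E[\alpha I]=-\eta/2$. Stationarity therefore gives $\mathrm Eu=1/2$, $\sigma^2[u]=\kappa/4$, and

$$\operatorname{Cov}(u,z)=\frac{\eta}{2-\beta}\Big\{(1-\beta)\operatorname{Cov}(u,f)-\frac\beta2\,\mathrm Ef\Big\}. \tag{18}$$

Over one excursion from $x$, the value $f$ is replaced by $\lambda f+\nu$, where $(\alpha,\lambda,\nu)$ is independent of the past. Once $l$ is reached, the number $n$ of moves from $l$ to $k$ before the return to $x$ is geometric with mean $t$. Put $\psi=\mathrm E(1-\beta)^n=1/(1+\beta t)$. For the four moves from $x$, in the order listed, the conditional means of $(\lambda,\nu)$ are

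$$(1,\,0),\qquad((1-\beta)\psi,\,\beta\psi),\qquad((1-\beta)\psi,\,\beta\psi),\qquad(\psi,\,0).$$

Write $Z=(\tfrac12+b)t+b+\eta$. Using $1-\psi=\beta\psi t$, we find

$$1-\mathrm E\lambda=\beta\psi Z,\qquad \mathrm E\nu=\beta\psi(b+\eta),$$

$$2\mathrm E[\alpha\lambda]=\beta\psi\{(\tfrac12-b)t-b+\eta\},\qquad2\mathrm E[\alpha\nu]=\beta\psi(b-\eta).$$

Hence $\mathrm Ef=(b+\eta)/Z$, and

$$\operatorname{Cov}(u,f)=\frac{\beta\{\mathrm E[\alpha\lambda]\,\mathrm Ef+\mathrm E[\alpha\nu]\}}{1-(1-\beta)\mathrm E\lambda}=\frac{\beta tb(1-2\eta)}{2Z\{1+\beta t+(1-\beta)Z\}}.$$

Since $\sigma^2[e_x]\ge\sigma^2[u]+2\beta\gamma^2\operatorname{Cov}(u,z)$, Eq. (18) gives

$$\sigma^2[e_x]-\frac\kappa4\ge\frac{\beta^2\gamma^2\eta}{(2-\beta)Z}\left[\frac{(1-\beta)tb(1-2\eta)}{1+\beta t+(1-\beta)Z}-b-\eta\right]. \tag{19}$$

As $t\to\infty$, $b\to0$, and $\eta/b\to0$, the bracket divided by $b$ tends to $(1-3\beta)/(1+\beta)$. This is positive for $\beta<1/3$.

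For the last assertion, take $b=1/20$, $\eta=1/1000$, and $t=100$, so that $Z=55.051$. The bracket decreases with $\beta$ and exceeds $0.0046$ at $\beta=1/4$. So the right side of (19) exceeds $4\times10^{-8}\gamma^2\beta^2$ for all $\beta\le1/4$.

These inequalities are strict. They persist when $\zeta$ is small, the corridors are long, and the waiting probability is close to 1. ∎

## 6. Conclusions

For any fixed discount factor in $(0,1)$, the worst-case stationary variance of one estimate is

$$\frac{\beta}{4(2-\beta)}+\Theta(\beta^2)\qquad(\beta\to0).$$

Witten's bound is thus not a theorem, although its leading term is exact and holds uniformly over environments. The violation constructed here is numerically very small; its purpose is to show that a second-order correction is unavoidable.

Averaging over the successors of an action reduces the variance, however slowly the environment mixes, but only up to a point. For $N$ equally likely successors and $\beta\le1/4$, the worst-case variance has order $\beta/N+\beta^2$. The guaranteed benefit therefore ends when $N$ is about $1/\beta$.

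These results concern fluctuations about the stationary mean under a fixed policy. They do not address the bias of that mean, or simultaneous adaptation of the policy. I have not decided whether (W) holds for any $\beta\in[1/3,1)$. Nor have I shown that the limit and the supremum in Theorem 2 may be exchanged for general $p$. Theorem 1 justifies the exchange for a single estimate, and to leading order for the mean of many.

## References

Aldous, D., and Shepp, L. (1987), The least variable phase type distribution is Erlang, *Stochastic Models* **3**, 467.

Azar, M. G., Munos, R., and Kappen, H. J. (2013), Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, *Machine Learning* **91**, 325.

Benveniste, A., Métivier, M., and Priouret, P. (1990), "Adaptive Algorithms and Stochastic Approximations," Springer, Berlin.

Burton, R., and Pemantle, R. (1993), Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances, *Ann. Probab.* **21**, 1329.

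Huo, D., Chen, Y., and Xie, Q. (2022), Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes, arXiv:2210.00953.

Liggett, T. M. (1985), "Interacting Particle Systems," Springer, New York.

O'Cinneide, C. A. (1991), Phase-type distributions and majorization, *Ann. Appl. Probab.* **1**, 219.

Pan, H.-R., and Schölkopf, B. (2026), On the variance of temporal difference learning and its reduction using control variates, arXiv:2606.20357.

Peng, Y. (2026), Near-minimax-optimal rates for asynchronous TD learning with Markovian data, arXiv:2609.38880.

Singh, S., and Dayan, P. (1998), Analytical mean squared error curves for temporal difference learning, *Machine Learning* **32**, 5.

Srikant, R., and Ying, L. (2019), Finite-time error bounds for linear stochastic approximation and TD learning, *Proc. Conference on Learning Theory*, 2803.

Sutton, R. S. (1988), Learning to predict by the methods of temporal differences, *Machine Learning* **3**, 9.

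Witten, I. H. (1977), An adaptive optimal controller for discrete-time Markov environments, *Information and Control* **34**, 286.
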